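# A short proof of dynamic switching in signed opinion networks: undirected graphs, and a corrected statement for directed graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the dynamic switching theorem of Bizyaeva, Amorim, Santos, Franci and Leonard, in a corrected form. The theorem predicts the opinion pattern a network reaches after a switching transformation, given a quadratic bound on the stable manifold of the neutral state throughout an invariant box. On undirected graphs we prove it on its whole parameter range, without structural balance, using an energy function, one algebraic identity and the connectedness of a ball. On directed graphs the printed statement is false, as a twelve-agent example shows. For strongly connected, structurally balanced directed graphs we prove it on an explicit interval of attention values. It also holds for all supercritical attention values if the bound covers every state outside the two basins of attraction.

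## I. Introduction

A team of agents that divides itself between two tasks must be able to reassign its members while it operates. Bizyaeva et al. [1] propose to do this in the opinion dynamics of [2] by reversing the signs of the edges between the reassigned agents and the rest. Their main result [1, Theorem V.3] determines the resulting opinion pattern from a single inner product. It assumes structural balance, an attention parameter $u$ between two spectral thresholds $u^*$ and $u_2$, and a bound on the stable manifold of the origin.

The argument in [1] uses a pitchfork bifurcation theorem, continuation of equilibria, generic convergence of monotone flows and the stable manifold theorem. These support one assertion: every trajectory tends to the origin or to one of two opposite equilibria. We prove this assertion directly, with none of those tools, on undirected graphs and on a parameter range for directed graphs. In general the assertion is false, and so is the theorem, which therefore cannot be proved exactly as printed.

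The closest earlier work is by Fontan and Altafini. For a related model on connected undirected graphs, they show that exactly three equilibria exist between the two thresholds. They use Perron–Frobenius theory and Ostrowski's theorem in the cooperative case [3], and bifurcation theory in the unbalanced case [4, Theorem 2]. Such counts have an older analogue for elliptic equations [5]. Like [3], we write the equilibrium equation with a diagonal matrix of secant slopes. We then shorten the count by adapting the uniqueness argument of Brezis and Oswald [6]. Our energy function is Hopfield's [7]. On directed graphs we use the classical argument for concave cooperative systems [8], expressed in Thompson's metric [9], and a two-eigenvalue estimate in the spirit of [10]. The sets $U_\pm$ in the last step come from [1].

The paper makes three contributions. First, we prove the theorem on undirected signed graphs, balanced or not, for all $u\in(u^*,u_2)$. Second, we prove it on strongly connected, balanced directed graphs for $u$ in an explicit nonempty interval $(u^*,u_\dagger)$, and for all $u>u^*$ under a stronger form of the bound. In both settings the bound is required on an invariant box, where the proof in [1] also uses it. Third, we show by examples that the directed statement needs a correction and that a bound near the origin alone is insufficient.

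Section II fixes notation. Section III introduces the model and establishes bistability on undirected graphs. Section IV recalls switching. Section V treats directed graphs and proves the theorem. Section VI gives the counterexamples, and Section VII concludes.

## II. Notation and Preliminaries

For $x,y\in\mathbb R^N$, we write $x\succeq y$ or $x\succ y$ for the weak or strict inequality in every entry. The inner product and norm are Euclidean, $\mathbf 1$ is the all-ones vector, and scalar functions act entrywise.

A signed graph $\mathcal G$ on $N\ge2$ agents has an adjacency matrix $A$ with zero diagonal and entries in $\{0,\pm1\}$. Agent $i$ *senses* agent $k$ if $a_{ik}\ne0$. The graph is *undirected* if $A=A^T$. As in [1], we suppose that $A$ has a simple real eigenvalue $\lambda^*$ exceeding the real parts of all the others. Among those others, $\lambda_2$ has the largest real part. Right and left eigenvectors for $\lambda^*$ are denoted $v^*$ and $w^*$, with $\langle w^*,v^*\rangle=1$.

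We use three textbook facts. The undirected case needs only the first.

1. *LaSalle's principle* [11]. Let a continuous function on a forward-invariant open set decrease strictly along every nonconstant solution in that set. If a solution stays in a compact subset, its $\omega$-limit set is a nonempty connected set of equilibria.
2. *Perron–Frobenius* [12]. The spectral radius of an irreducible nonnegative matrix is a simple eigenvalue with positive right and left eigenvectors. No other eigenvalue has a positive eigenvector.
3. *Ky Fan's inequality* [12]. If $H$ is symmetric and $y,z$ are orthonormal, then $\langle y,Hy\rangle+\langle z,Hz\rangle$ is at most the sum of the two largest eigenvalues of $H$.

The *basin* of an equilibrium is the set of states whose solutions converge to it. By continuous dependence on initial conditions, a basin that contains a neighborhood of its equilibrium is open.

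## III. Opinion Dynamics Model

The opinions $x\in\mathbb R^N$ obey

$$\dot x=-dx+uS(Mx),\qquad M=\alpha I+\gamma A, \tag{1}$$

with $d,u,\gamma>0$ and $\alpha\ge0$. The function $S$ is odd, bounded and twice differentiable, with $S'(0)=1$ and $S''<0$ on $(0,\infty)$. Consequently $S$ is strictly increasing, and $S(y)/y$ decreases strictly from $1$ on $(0,\infty)$. The thresholds of [1] are

$$u^*=\frac d{\alpha+\gamma\lambda^*},\qquad u_2=\frac d{\alpha+\gamma\operatorname{Re}\lambda_2}.$$

A threshold with a nonpositive denominator is read as $+\infty$.

Let $\Omega=\{x:|x_i|<(u/d)\sup S\text{ for all }i\}$. Since $S$ is bounded, each solution is bounded for $t\ge0$, say with $|(Mx(t))_i|\le L$. Then

$$|x_i(t)|\le e^{-dt}|x_i(0)|+(1-e^{-dt})\,(u/d)S(L).$$

Thus $\Omega$ is forward invariant, and every solution eventually stays in a compact subset of $\Omega$.

### A. Bistability on undirected graphs

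**Proposition III.1 (Undirected bistability).** *Let $\mathcal G$ be undirected and $u^*<u<u_2$. Then (1) has exactly three equilibria, $0$, $x_1^*$ and $x_2^*=-x_1^*$, where $\langle w^*,x_1^*\rangle>0$. Every solution converges to one of them, and the basins of $x_1^*$ and $x_2^*$ are open.*

*Proof.* Put $\psi(s)=S^{-1}(ds/u)$ and $g(s)=\psi(s)/s$, with $g(0)=d/u$. The function $g$ is continuous, even and strictly increasing in $|s|$. The condition $u<u_2$ says that

$$\langle\xi,M\xi\rangle<(d/u)\|\xi\|^2\qquad\text{for all nonzero }\xi\perp w^*. \tag{2}$$

*Step 1: at most three equilibria.* A point $p\in\Omega$ is an equilibrium exactly when $K_pp=0$, where $K_p=\operatorname{diag}(g(p_i))-M$. By (2), the symmetric matrix $K_p$ is positive definite on the hyperplane $(w^*)^\perp$. A nonzero equilibrium $p$ therefore lies off that hyperplane. Every vector can then be written as $z=cp+\xi$ with $\xi\perp w^*$, and

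$$\langle z,K_pz\rangle=\langle\xi,K_p\xi\rangle\ge0,$$

with equality only for multiples of $p$. If $p$ and $q$ are nonzero equilibria, it follows that

$$
\begin{aligned}
0&\le\langle q,K_pq\rangle+\langle p,K_qp\rangle\\
&=\langle q,(K_p-K_q)q\rangle+\langle p,(K_q-K_p)p\rangle\\
&=-\sum_i\big(g(p_i)-g(q_i)\big)\big(p_i^2-q_i^2\big)\le0.
\end{aligned}
$$

Hence $q$ is a multiple of $p$, and $|q_i|=|p_i|$ for all $i$. So $q=\pm p$.

*Step 2: convergence.* On $\Omega$ define

$$E(x)=\sum_i\int_0^{x_i}\psi(s)\,\mathrm ds-\tfrac12\langle x,Mx\rangle .$$

Since $\dot x_i=u\,[S((Mx)_i)-S(\psi(x_i))]$, we have

$$\dot E=-u\sum_i\big[(Mx)_i-\psi(x_i)\big]\big[S((Mx)_i)-S(\psi(x_i))\big].$$

This is negative except at equilibria. By LaSalle's principle and Step 1, every solution converges to an equilibrium.

*Step 3: existence and open basins.* Consider the open set

$$C=\{x\in\Omega: E(x)<0,\ \langle w^*,x\rangle>0\}.$$

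It contains $sw^*$ for small $s>0$, because $u>u^*$ and

$$E(sw^*)=\tfrac12s^2\,(d/u-\alpha-\gamma\lambda^*)\|w^*\|^2+o(s^2).$$

By (2) and $g\ge d/u$, we have $E\ge0$ on $\Omega\cap(w^*)^\perp$. A solution starting in $C$ therefore stays in $C$ and has its limit there. By Step 1, all these solutions have the same limit $x_1^*$. The basin of $x_1^*$ contains its neighborhood $C$, so it is open. Oddness gives the same for $-x_1^*$. ∎

## IV. Switching as a Change of Coordinates

For a set $\mathcal W$ of agents, let $\Theta$ be the diagonal matrix with entries $-1$ on $\mathcal W$ and $1$ elsewhere. The *switched graph* $\mathcal G^{\mathcal W}$ has adjacency matrix $\Theta A\Theta$. A graph is *structurally balanced* if some switching makes its adjacency matrix nonnegative. The next observation is [1, Theorem IV.2]; see also [13].

**Lemma IV.1 (Conjugacy).** *A curve $x(t)$ solves (1) on $\mathcal G^{\mathcal W}$ if and only if $\Theta x(t)$ solves (1) on $\mathcal G$.*

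*Proof.* Since $S$ is odd and $\Theta^2=I$, we have $\Theta\,[-dx+uS(\Theta M\Theta x)]=-d\,\Theta x+uS(M\Theta x)$. ∎

## V. Dynamic Switching

### A. Directed graphs with structural balance

This subsection is needed only for directed graphs. Let $\mathcal G$ be strongly connected and structurally balanced. By Lemma IV.1 we may take $A$ nonnegative, and then $v^*,w^*\succ0$.

Write (1) as $\dot x=d\,(T(x)-x)$, where $T(x)=(u/d)S(Mx)$ preserves the order $\succeq$. If $T$ maps a closed box into its interior, the vector field points strictly inward on every face of that box.

**Lemma V.1 (Agreement).** *If $A$ is nonnegative and irreducible and $u>u^*$, there is an equilibrium $x_1^*\succ0$ whose basin is open and contains every nonzero $x\succeq0$.*

*Proof.* Since $u>u^*$, we have $T(\delta v^*)\succeq\delta v^*$ for small $\delta>0$. The iterates of $\delta v^*$ under $T$ increase and are bounded, so they converge to a fixed point $p\succ0$.

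For $s>1$, strict concavity gives $T(sp)\prec sp$ and $T(p/s)\succ p/s$. Hence $T$ maps each box $\{p/s\preceq x\preceq sp\}$ into its interior. It follows that $\max_i|\log(x_i/p_i)|$ decreases strictly along every positive solution other than $p$. By LaSalle's principle all positive solutions converge to $x_1^*:=p$, whose basin is therefore open.

Finally, let $x(0)\succeq0$ be nonzero. Then $y=e^{dt}x$ solves $\dot y=D(t)My$, where $D(t)$ is diagonal with entries $uS((Mx)_i)/(Mx)_i$, read as $u$ when $(Mx)_i=0$. Since $x(t)$ is bounded, these entries are at least some $c>0$. Termwise comparison of the Picard series gives $y(t)\succeq e^{ctM}x(0)$, which is positive for $t>0$ by irreducibility. ∎

Define

$$P=\operatorname{diag}(w_i^*/v_i^*),\qquad H=\tfrac12\big(P^{1/2}AP^{-1/2}+P^{-1/2}A^TP^{1/2}\big).$$

The matrix $H$ is symmetric, nonnegative and irreducible, and $P^{1/2}v^*$ is a positive eigenvector with eigenvalue $\lambda^*$. Its second largest eigenvalue $\nu$ is therefore less than $\lambda^*$, and

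$$u_\dagger:=\frac d{\alpha+\gamma(\lambda^*+\nu)/2}>u^*.$$

Switching leaves $P$ unchanged and conjugates $H$, so it does not affect $u_\dagger$.

**Proposition V.2 (Directed bistability).** *Let $\mathcal G$ be strongly connected and structurally balanced, and let $u^*<u<u_\dagger$. Then every solution of (1) converges to $0$, $x_1^*$ or $x_2^*=-x_1^*$.*

*Proof.* Take $A$ nonnegative. Put $x^\pm=\max(\pm x,0)$ and $V_\pm=\langle x^\pm,Px^\pm\rangle$; both $V_\pm$ are $C^1$ functions of $x$. Since $\pm S(Mx)\preceq S(Mx^\pm)\preceq Mx^\pm$,

$$\tfrac12\dot V_\pm\le(u\alpha-d)V_\pm+u\gamma\,\langle P^{1/2}x^\pm,HP^{1/2}x^\pm\rangle .$$

The vectors $P^{1/2}x^+$ and $P^{1/2}x^-$ have disjoint supports, so Ky Fan's inequality gives

$$\frac{\mathrm d}{\mathrm dt}(V_+V_-)\le2\big[2u\alpha+u\gamma(\lambda^*+\nu)-2d\big]\,V_+V_- .$$

(If either vector vanishes, both sides are zero.) The bracket is negative, so $V_+V_-\to0$. Every $\omega$-limit point $z$ thus satisfies $z\succeq0$ or $z\preceq0$. If some such $z$ is nonzero, it lies in the open basin of $x_1^*$ or $x_2^*$ by Lemma V.1, and the solution enters that basin. Otherwise the solution, being bounded, converges to $0$. ∎

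### B. The response to a switch

Let $x_1^*$ and $x_2^*=-x_1^*$ be equilibria of (1) on $\mathcal G$, with $\langle w^*,x_1^*\rangle>0$ and basins $B_1$ and $B_2$. Let $W^s(0)$ be the set of states that converge to $0$. It is contained in the *undecided set*

$$\Sigma=\mathbb R^N\setminus(B_1\cup B_2).$$

**Assumption 1 (Quadratic bound).** There are $\varepsilon>0$ and a convex open set $\mathcal U\supseteq\Omega$ such that

1. $|\langle w^*,x\rangle|\le\varepsilon\|x\|^2$ for all $x\in W^s(0)\cap\mathcal U$;
2. $\langle w^*,x_1^*\rangle>\varepsilon\|x_1^*\|^2$.

These are the inequalities of [1, Assumption 1]. There the neighborhood $\mathcal U$ is left unspecified, but the proof of [1, Lemma V.2] applies the bound on a whole invariant box. Section VI shows that a small neighborhood of the origin would not suffice.

**Lemma V.3 (Two balls of attraction).** *Suppose $B_1$ and $B_2$ are open and Assumption 1 holds with $\Sigma$ in place of $W^s(0)$. Then the sets*

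$$U_\pm=\{x\in\mathcal U:\pm\langle w^*,x\rangle>\varepsilon\|x\|^2\}$$

*satisfy $U_+\subseteq B_1$ and $U_-\subseteq B_2$.*

*Proof.* The set $U_+$ is the intersection of $\mathcal U$ with the open ball of center $w^*/(2\varepsilon)$ and radius $\|w^*\|/(2\varepsilon)$. It is therefore convex, and hence connected. It misses $\Sigma$, so it is covered by the disjoint open sets $B_1$ and $B_2$. Since it contains $x_1^*$, it lies in $B_1$. The same argument applies to $U_-$ and $x_2^*$. ∎

**Theorem V.4 (Dynamic switching).** *Let Assumption 1 hold, together with one of the following:*

- *a) $\mathcal G$ is undirected and $u^*<u<u_2$;*
- *b) $\mathcal G$ is strongly connected and structurally balanced, and $u^*<u<u_\dagger$;*
- *c) $x_1^*$ attracts a neighborhood of itself, and Assumption 1 holds with $\Sigma$ in place of $W^s(0)$.*

*Let $\Theta$ be the switching matrix of a set $\mathcal W$, let $i\in\{1,2\}$, and suppose that*

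$$|\langle\Theta w^*,x_i^*\rangle|>\varepsilon\|x_i^*\|^2 .$$

*Then every solution of (1) on $\mathcal G^{\mathcal W}$ that starts sufficiently close to $x_i^*$ converges to $\Theta x_1^*$ if $\langle\Theta w^*,x_i^*\rangle>0$, and to $\Theta x_2^*$ if $\langle\Theta w^*,x_i^*\rangle<0$.*

*Proof.* In case a), Proposition III.1 shows that the basins are open and $\Sigma=W^s(0)$. In case b), Lemma V.1 and Proposition V.2 show the same. So Lemma V.3 applies in all three cases.

The point $z=\Theta x_i^*$ lies in $\Omega$, with $\|z\|=\|x_i^*\|$ and $\langle w^*,z\rangle=\langle\Theta w^*,x_i^*\rangle$. It therefore belongs to $U_+$ or $U_-$, according to the sign of this inner product. That set is open, so it also contains $\Theta x(0)$ when $x(0)$ is close to $x_i^*$. By Lemmas IV.1 and V.3, $\Theta x(t)$ converges to $x_1^*$ or $x_2^*$, respectively. ∎

**Remark V.1.** Case c) covers every system in which the stable manifold and the two open basins partition $\mathcal U$, which is the property on which the proof in [1] relies. By Lemma V.1, the attraction hypothesis in c) holds on every strongly connected, balanced graph for all $u>u^*$.

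**Remark V.2.** In [1] the two limits are written as $\Theta x_i$ and $-\Theta x_i$. This agrees with Theorem V.4 for $i=1$. For $i=2$ they must be interchanged, as the choice $\mathcal W=\emptyset$ shows.

## VI. Limits of the Switching Guarantee

Both examples use $S=\tanh$, $d=u=1$, $\alpha=0$, and a graph with only positive edges.

*a) The printed theorem fails on directed graphs.* Let $J$ be the $6\times6$ all-ones matrix. Let $F$ be the $6\times6$ matrix with ones on the diagonal and in the first column, and zeros elsewhere. Take

$$A=\begin{pmatrix}J-F&F\\F&J-F\end{pmatrix},\qquad\gamma=0.95 .$$

Agents $k$ and $k+6$ sense each other, and every agent senses exactly one member of each such pair. The graph is therefore strongly connected.

On vectors $(y,y)$ the matrix $A$ acts as $J$, with eigenvalues $6$ (simple) and $0$. On vectors $(y,-y)$ it acts as $J-2F$. This matrix equals $-2I$ on the four-dimensional space $\{y_1=0,\ \sum_k y_k=0\}$. On vectors $y=(a,b,\dots,b)$ it acts as

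$$\begin{pmatrix}-1&5\\-1&3\end{pmatrix},$$

with eigenvalues $1\pm\mathrm i$. Thus $u^*=1/5.7<u<1/0.95=u_2$. We may take $w^*=\mathbf 1$, and $x_1^*=c\mathbf 1$ with $c=\tanh(5.7c)\in(0.9,1)$.

Put $m=\langle\mathbf 1,x\rangle$ and $y=Mx$, so that $y_k+y_{k+6}=\gamma m$. The identity $\tanh a+\tanh b=\sinh(a+b)/(\cosh a\cosh b)$ gives

$$\dot m=-m+\sum_{k=1}^6\frac{\sinh(\gamma m)}{\cosh y_k\cosh y_{k+6}}=h(x)\,m,$$

where $h$ is continuous and $h(0)=6\gamma-1>0$. A solution with $m(0)\ne0$ therefore cannot converge to $0$. Hence $W^s(0)\subseteq(w^*)^\perp$, and Assumption 1 holds with $\mathcal U=\mathbb R^{12}$ and $\varepsilon=0.1$. For $\mathcal W=\{8,\dots,12\}$,

$$\langle\Theta w^*,x_1^*\rangle=2c>1.2c^2=\varepsilon\|x_1^*\|^2 .$$

All hypotheses of [1, Theorem V.3] are met.

However, $\Theta x_1^*$ lies in the interior of the box

$$R=\{z\in[-1,1]^{12}: z_2,\dots,z_6\ge0.9,\ \ z_8,\dots,z_{12}\le-0.9\}.$$

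Each agent in $\{2,\dots,6\}$ senses the other four in that group and exactly two further agents. For such an agent $k$ and $z\in R$,

$$T_k(z)\ge\tanh\big(0.95\,(3.6-2)\big)>\tanh1.5>0.9,$$

where the last inequality is $e^3>19$. Symmetrically, $T_k(z)<-0.9$ for $k\in\mathcal W$. So $T$ maps $R$ into its interior, and $R$ is forward invariant on $\mathcal G$.

Since $R$ contains neither $x_1^*$ nor $x_2^*$, solutions on $\mathcal G^{\mathcal W}$ that start near $x_1^*$ converge to neither $\Theta x_1^*$ nor $\Theta x_2^*$. The five switched agents never change sides. By Brouwer's theorem $R$ also contains an equilibrium, so the count of three equilibria in [1, Corollary III.2.1] fails here too.

*b) A bound near the origin is insufficient.* Take the undirected star with five leaves and $\gamma>1$. Then $\lambda^*=\sqrt5$, $w^*=(\sqrt5,1,\dots,1)$ and $u^*<u<u_2=\infty$. The opinion $\xi$ of the center and the sum $\eta$ of the leaf opinions satisfy

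$$\dot\xi=-\xi+\tanh(\gamma\eta),\qquad\dot\eta=-\eta+5\tanh(\gamma\xi).$$

For all small $\delta>0$, the quadrants $\{\xi,\eta\ge\delta\}$ and $\{\xi,\eta\le-\delta\}$ are forward invariant. Along a solution in $W^s(0)$ we therefore have $\xi\eta\le0$, so $|\xi|$ and $|\eta|$ are nonincreasing. The projection $m=\langle w^*,x\rangle=\sqrt5\,\xi+\eta$ then satisfies

$$\dot m=(\sqrt5\gamma-1)m+O(\|x(0)\|^3)$$

uniformly in $t\ge0$. Boundedness of $m$ forces $m(0)=O(\|x(0)\|^3)$. Thus, for every $\varepsilon>0$, the first inequality of Assumption 1 holds on some neighborhood of the origin.

Now switch the center and one leaf, and follow the solution on $\mathcal G$ from $\Theta x_1^*$. As $\gamma\to\infty$ we have $x_1^*\to\mathbf 1$, because each box $[c,1]^6$ with $0<c<1$ is forward invariant for large $\gamma$. Hence $(\xi(0),\eta(0))\to(-1,3)$ and

$$\langle\Theta w^*,x_1^*\rangle\to3-\sqrt5>0.$$

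Put $t_0=\log(9/5)$. From $\dot\xi\le1-\xi$ we get $\xi\le-1/9+o(1)$ on $[0,t_0]$, and therefore $\eta(t_0)=-5/9+o(1)$. For large $\gamma$, both variables are negative from time $t_0$ onward.

Fix such a $\gamma$ and take $\varepsilon$ small. The second inequality of Assumption 1 and the inequality in Theorem V.4 then hold, with a positive inner product. Yet the solution on $\mathcal G^{\mathcal W}$ from $x_1^*$ does not converge to $\Theta x_1^*$.

## VII. Final Remarks

Once the two basins are open and every other trajectory converges to the origin, the switching theorem follows from the connectedness of a ball. We proved these two properties on undirected graphs for $u^*<u<u_2$, and on strongly connected, balanced directed graphs for $u^*<u<u_\dagger$. The undirected result also gives, for that class, the extension to unbalanced graphs proposed in [1]. For other directed systems our guarantee needs the bound on the whole undecided set. We do not claim that $u_\dagger$ is optimal, but Section VI shows that it cannot be replaced by $u_2$.
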